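\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Relu}{ReLU}
\DeclareMathOperator{\Null}{Null}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Learning Linear Costs Through Davis-Yin Splitting: A Sign Criterion for Backward Passes and the Worst-Case Failure of Jacobian-Free Backpropagation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
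The costs of an integer linear program can be learned from observed decisions by solving a quadratically regularized relaxation on the forward pass and using a cheap substitute for its Jacobian on the backward pass. {\tt DYS-Net} does so with Davis-Yin splitting and Jacobian-free backpropagation (JFB). We determine when such training is guaranteed to fit the data. The setting is a linear cost model, an exact forward pass, full-batch steps, and finitely many examples labelled by some linear cost model. For every polytope that is not a Cartesian product, we give a necessary and sufficient sign criterion for a class of backward passes containing JFB, truncated backpropagation, the exact gradient and the straight-through estimator. JFB violates it on every such polytope of dimension at least two, including the grid shortest path polytope. On each of them there is correctly labelled data for which JFB, with small steps and from every start in a prescribed ball, eventually selects the {\em worst} feasible decision on $99\%$ of the data. Unless the polytope is a simplex, this happens even with linearly independent contexts. For irredundantly described polytopes, products included, JFB fits all data in our setting exactly when the polytope is a box, and all data with independent contexts exactly when no dihedral angle is obtuse. The failures are worst-case, and deleting one mask from the backward pass removes them.
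\end{abstract}

\section{Introduction}
\label{sec:intro}

Suppose an expert sees a context $d$, such as a map or a weather report, and responds with the decision
\begin{equation}
x^\star(d) \triangleq \argmin_{x\in\mathcal X}\, w(d)^\top x,
\label{eq:ilp}
\end{equation}
where $\mathcal X$ is the set of integer points of a polytope $\cC$. We observe pairs $(d,x^\star(d))$, but never the cost $w(d)$. The task is to find a model $w_\Theta$ whose costs lead to the same decisions. Our running example is the prediction of shortest paths in a grid.

The solution of \eqref{eq:ilp} is locally constant in the cost, so it offers no useful gradient. \citet{wilder2019} relax $\mathcal X$ to $\cC$ and add a quadratic regularizer. \citet{mckenzie2024} make this idea scale to tens of thousands of variables with {\tt DYS-Net}. Its forward pass is the splitting scheme of \citet{davis2017}. Its backward pass is Jacobian-free backpropagation (JFB) \citep{fung2022}, which differentiates only the final iteration. They show, under a constraint qualification and a conditioning assumption, that the resulting direction decreases the loss of a single example.

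This leaves open whether training succeeds. Directions that each help one example need not help when averaged. Nor is agreement with the true gradient the right standard, since that gradient vanishes whenever the layer is confidently wrong. We therefore study the most basic learning guarantee one could ask for: {\em if some linear cost model explains every observed decision, does training find one?}

\paragraph{Contribution}
We answer this question for full-batch training of a linear cost model with an exact forward pass. For JFB the answer is governed by the dihedral angles of $\cC$. An acute angle allows stable spurious equilibria. An obtuse angle allows the weights to escape to infinity without fitting the data. Call a polytope {\em irreducible} if it is not affinely a Cartesian product. Our results are as follows.
\begin{itemize}
\item[$\vartriangleright$] On an irreducible polytope, a backward pass in the sense of Definition~\ref{def:pass} learns all realizable data if and only if it meets two sign conditions and does not vanish at an incorrect output (Theorem~\ref{thm:criterion}).
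\item[$\vartriangleright$] On every irreducible polytope of dimension at least two, there is realizable data on which JFB with small steps is led, from every start in a prescribed ball, to the worst decision on almost all of the data. Except on simplices, the contexts can be linearly independent (Theorem~\ref{thm:worst}).
\item[$\vartriangleright$] Among irredundantly described polytopes, we classify those on which JFB always learns, both for general realizable data and for independent contexts. No assumption on conditioning is made (Theorem~\ref{thm:classify}).
\item[$\vartriangleright$] On irreducible polytopes with an acute angle, and for splitting step $\alpha\le1/\gamma$, differentiating through more iterations does not restore the guarantee (Corollary~\ref{cor:depth}).
\end{itemize}

\section{Preliminaries}
\label{sec:prelim}

\paragraph{The Layer}
Throughout, $\cC=\{x\in\R^n: Ax=b,\ x\ge0\}$ is bounded, has dimension $r\ge1$, and contains a point with all coordinates positive. The last condition can be arranged by deleting coordinates that vanish on all of $\cC$. Let $P$ be the orthogonal projector onto $V\triangleq\Null(A)$. The cost model is a dense linear layer $w_\Theta(d)=\Theta d$, where $d$ may also be the output of a fixed feature map. For $\gamma>0$, the optimization layer returns
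\begin{equation}
x_\Theta(d)\triangleq\argmin_{x\in\cC}\ (\Theta d)^\top x+\tfrac\gamma2\|x\|^2 .
\label{eq:layer}
\end{equation}
{\tt DYS-Net} obtains this point as $\Relu(z)$, where $z$ is a fixed point of
\begin{equation}
T(z)\triangleq z-\Relu(z)+P_{\cC_1}\big((2-\alpha\gamma)\Relu(z)-z-\alpha\Theta d\big).
\label{eq:T}
\end{equation}
Here $0<\alpha<2/\gamma$, and $P_{\cC_1}$ is the projection onto $\{x:Ax=b\}$. We assume that the fixed point is computed exactly. At test time, the {\em decision} of the model is the minimizer of $(\Theta d)^\top x$ over $\cC$.

\paragraph{Losses and Training Data}
A {\em data set} $\cD$ is a finitely supported distribution of pairs $(d,y)$, where the label $y$ is a vertex of $\cC$. It is {\em realizable} if there is a true model $\Theta^\star$ such that each $y$ is the unique minimizer of $(\Theta^\star d)^\top x$ over $\cC$. When $\cC$ is integral, as it is for shortest paths, these labels are exactly the solutions of \eqref{eq:ilp}. The loss is
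\[
\cL(\Theta)\triangleq\tfrac12\,\mathbb E_{(d,y)\sim\cD}\|x_\Theta(d)-y\|^2 .
\]
On realizable data it vanishes at all large multiples of $\Theta^\star$. We call $\cD$ {\em independent} if the contexts of its examples are linearly independent. This is the overparameterized regime, in which every labelling is realizable.

\paragraph{Backward Passes}
Let $F(x)$ be the smallest face of $\cC$ containing $x$. For a nonempty face $F$, let $V_F\subseteq V$ be the subspace parallel to $F$, and let $Q_F$ be the orthogonal projector onto $V_F$. Let $D_F$ be the diagonal mask with a $0$ for each coordinate that vanishes on $F$ and a $1$ elsewhere.

\begin{definition}
\label{def:pass}
A {\em backward pass} assigns to each nonempty face $F$ a linear map $J_F:V\to V$ that is the identity on $V_F$. Training with step size $\eta>0$ is the iteration
\begin{equation}
\Theta_{t+1}=\Theta_t-\eta\,\mathbb E_{(d,y)\sim\cD}\big[g(x_{\Theta_t}(d),y)\,d^\top\big],
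\qquad g(x,y)\triangleq J_{F(x)}(y-x).
\label{eq:train}
\end{equation}
The pass {\em learns} $\cD$ if $\cL(\Theta_t)\to0$ for every $\Theta_0$ and every $\eta>0$. It {\em fails} on $\cD$ if $\liminf_t\cL(\Theta_t)>0$ for all sufficiently small $\eta$ and all $\Theta_0$ in some nonempty open set.
\end{definition}

Thus a backward pass agrees with the true derivative along the current face and is arbitrary across it. To see that the usual methods have this form, put $\mu\triangleq1-\alpha\gamma$ and take $\Relu'(0)=0$. At a fixed point of \eqref{eq:T} with output $x$ and $F=F(x)$, the chain rule gives, as in \citet{mckenzie2024},
\[
\frac{\partial x}{\partial z}=D_F,\qquad
\frac{\partial T}{\partial w}=-\alpha P,\qquad
\frac{\partial T}{\partial z}=M_F\triangleq(I-P)(I-D_F)+\mu PD_F .
\]
Note that $M_F^\top v=\mu v$ for $v\in V_F$. After absorbing a positive constant into $\eta$, we obtain the following backward passes.
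\begin{center}
\begin{tabular}{ll}
JFB: & $J_F=PD_F$,\\[2pt]
backpropagation through $\ell$ iterations at the fixed point: & $J_F=\big(\sum_{i<\ell}\mu^i\big)^{-1}P\sum_{i<\ell}(M_F^\top)^iD_F$,\\[2pt]
the exact gradient: & $J_F=Q_F$,\\[2pt]
the straight-through estimator: & $J_F=I$.
\end{tabular}
\end{center}

\paragraph{Geometry of the Feasible Set}
For a facet $F$, let $n_F\in V$ be its inward unit normal. Two facets $F,F'$ that meet in a {\em ridge}, that is, a face of dimension $r-2$, form a dihedral angle. The angle is acute, right or obtuse according as $\ip{n_F}{n_{F'}}$ is negative, zero or positive.

We call $\cC$ {\em irreducible} if it is not affinely isomorphic to a product of two polytopes of positive dimension. Its description is {\em irredundant} if each constraint $x_i\ge0$ is either tight on a facet or nowhere tight on $\cC$. A {\em box} is a product of mutually orthogonal segments. We use one classical theorem.

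\begin{theorem}[\citealp{coxeter1934}]
\label{thm:coxeter}
A Euclidean polytope with no obtuse dihedral angle is a product of simplices lying in mutually orthogonal subspaces.
\end{theorem}

A simplex of dimension at least two has an acute angle, because its facet normals have a positive linear dependence and any two facets meet in a ridge. Hence a polytope whose dihedral angles are all right is a box.

\section{Related Works}
\label{sec:related}

\paragraph{Guarantees for JFB}
\citet{fung2022} prove that JFB gives a descent direction for contractive layers with a well-conditioned parameter Jacobian. \citet{geng2021} study deeper truncations, and \citet{bolte2023} bound the error of one-step differentiation by the contraction factor. The closest works are \citet{mckenzie2024}, discussed above, and \citet{li2026}. The latter treat Davis-Yin layers in safe control and prove convergence of the JFB flow to Clarke stationary points, using a contraction bound. These works give sufficient conditions for descent or stationarity. We give necessary and sufficient conditions for reaching zero loss.

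\paragraph{Surrogate gradients for combinatorial layers}
\citet{vlastelica2020} and \citet{berthet2020} obtain directions by perturbing the cost, and our criterion does not cover their methods. \citet{sahoo2023} replace the Jacobian of the solver by the negative identity, in the manner of the straight-through estimator \citep{bengio2013}. For the layer \eqref{eq:layer}, the resulting direction is the gradient of a convex Fenchel-Young loss \citep{niculae2018,blondel2020}. Other convex formulations are given by \citet{mishra2024} and \citet{berden2025}. For quantized networks with Gaussian inputs, \citet{yin2019} show that the choice of surrogate derivative can decide whether training is stable.

\paragraph{Perceptrons and matching losses}
Our positive results adapt the perceptron argument of \citet{novikoff1962}, which \citet{collins2002} brought to structured prediction. \citet{crammer2003} show that sign conditions on the update suffice for a multiclass mistake bound. On the negative side, \citet{auer1995} show that the squared loss of a single neuron can have many local minima, while the matching loss is convex. \citet{kulesza2007} show that an approximate {\em forward} pass can defeat the perceptron. The new part of our criterion is its necessity: with an exact forward pass on an irreducible polytope, a single wrong sign can be amplified into a data set on which training fails forever.

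\section{Which Backward Passes Learn}
\label{sec:main}

We state the results and sketch the arguments here. Complete proofs are in Appendix~\ref{app:proofs}.

\paragraph{A Sign Criterion}
Consider the following conditions on $g=J_F(y-x)$, required for every face $F$, every $x\in F$ and every vertex $y$:
\begin{enumerate}
\item[(C1)] $g_i\le0$ whenever $y_i=0$;
\item[(C2)] $g_i\ge0$ whenever the $i$-th coordinate vanishes on $F$;
\item[(C3)] $g\neq0$ whenever $x\neq y$.
\end{enumerate}
For shortest paths, (C1) says that an edge outside the true path is never made cheaper. Condition (C2) says that an edge unused by the prediction is never made more expensive.

\def\ThmCriterion{A backward pass that satisfies (C1)--(C3) learns every realizable data set. Conversely, if $\cC$ is irreducible and one of these conditions is violated, then the pass fails on some realizable data set. If (C2) or (C3) is violated, this data set can be chosen independent.}
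\begin{theorem}
\label{thm:criterion}
\ThmCriterion
\end{theorem}

For the converse, we consider the convex cone generated by the updates of individual examples. If this cone is too small to build a failure, then a hyperplane separates it from the update we need. That hyperplane is a linear map of $V$, and every facet normal turns out to be one of its eigenvectors. Irreducibility makes the map a scalar, which a single wrong sign rules out. The failure is then automatically stable, because near it \eqref{eq:train} is gradient descent on a convex quadratic.

\paragraph{Jacobian-Free Backpropagation}
Since $y-x\in V$, the JFB direction can be written as
\begin{equation}
g(x,y)=(y-x)-\sum_{i:\,x_i=0}y_i\,Pe_i .
\label{eq:jfb}
\end{equation}
The sum is a force normal to the face $F(x)$. Unless angles are right, it spills into other constraints.

\def\LemAngles{For JFB, an acute dihedral angle violates (C1), and an obtuse dihedral angle violates (C2).}
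\begin{lemma}
\label{lem:angles}
\LemAngles
\end{lemma}

Theorem~\ref{thm:criterion} gives an open set of bad initial weights, which might lie far from any used in practice. For JFB, the set can be made to contain any given ball.

\def\ThmWorst{Let $\cC$ be irreducible of dimension at least two, and fix $\gamma,R>0$ and $\varepsilon\in(0,1)$. There are a realizable data set $\cD$, with true model $\Theta^\star$, and an $\eta_0>0$ with the following property. For every $\eta\le\eta_0$ and every $\Theta_0$ with $\|\Theta_0\|\le R$, the loss of the JFB iterates tends to a positive limit, and for all large $t$,
\[
\Pr_{(d,y)\sim\cD}\big[\text{the decision of $\Theta_t$ is the unique maximizer of $(\Theta^\star d)^\top x$ over $\cC$}\big]\ge1-\varepsilon .
\]
If $\cC$ has an acute angle, $\cD$ can be chosen so that $\Theta_t$ converges. If $\cC$ has an obtuse angle, and in particular if it is not a simplex, $\cD$ can instead be chosen independent.}
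\begin{theorem}
\label{thm:worst}
\ThmWorst
\end{theorem}

This is consistent with descent on single examples. Indeed $\ip{PD_Fv}{Q_Fv}=\|Q_Fv\|^2$, so the JFB direction of each example is a descent direction for that example whenever its gradient is nonzero. The failure comes from the interaction between examples.

The next theorem identifies the polytopes that escape it.

\def\ThmClassify{Suppose that the description of $\cC$ is irredundant.
\begin{enumerate}
\item If $\cC$ is a box, JFB learns every realizable data set. Otherwise it fails on some realizable data set.
\item If $\cC$ has no obtuse dihedral angle, JFB learns every independent data set. Otherwise it fails on some independent data set.
\end{enumerate}}
\begin{theorem}
\label{thm:classify}
\ThmClassify
\end{theorem}

A box describes separate binary choices. By Theorem~\ref{thm:coxeter}, a polytope without obtuse angles describes separate multiclass choices. So on irredundant descriptions, neither guarantee extends beyond classification.

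\paragraph{Deeper Backward Passes}
It is natural to blame the truncation to one iteration. However, every depth damps the component of $y-x$ normal to a facet, and this damping is what an acute angle exploits.

\def\CorDepth{Let $\cC$ be irreducible with an acute dihedral angle, and let $0<\alpha\le1/\gamma$. For every $\ell\ge1$, backpropagation through $\ell$ iterations at the fixed point fails on some realizable data set. So does the exact gradient.}
\begin{corollary}
\label{cor:depth}
\CorDepth
\end{corollary}

\paragraph{Implementation}
At a fixed point of \eqref{eq:T}, the output has two equal expressions:
\[
x_\Theta(d)=\Relu(z)=P_{\cC_1}\big((2-\alpha\gamma)\Relu(z)-z-\alpha\Theta d\big).
\]
Returning the second, and differentiating it with $z$ held fixed, removes the mask $D_F$ and gives $J_F=I$. This pass is no more expensive than JFB and satisfies (C1)--(C3) on every polytope. It is the known Fenchel-Young gradient, and we claim no novelty for its convergence.

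\section{Examples}
\label{sec:examples}

\subsection{Three parallel edges}

The data sets of Theorem~\ref{thm:worst} have small margins and contexts of very different norms. A spurious attractor needs neither feature. Let $\cC$ be the probability simplex in $\R^3$, which is the path polytope of three parallel edges. The linear independence constraint qualification holds at all of its points. Take contexts $d=(d',d'')\in V\times V$ with true cost $-d''$, and use the following examples together with their images under permutations of the three edges.
\begin{center}
\begin{tabular}{ccccc}
$d'$ & $d''$ & label & distinct images & copies of each\\ \hline
$\frac12(2,-1,-1)$ & $(2,-5,3)$ & $e_3$ & $6$ & $1$\\[2pt]
$\frac16(2,-1,-1)$ & $\frac13(2,-1,-1)$ & $e_1$ & $3$ & $12$
\end{tabular}
\end{center}
Consider the model $\Theta d=-\gamma d'$. In the first row, $x=e_1$ and $g=-Pe_1$, so $\ip g{d'}=-1$ and $\ip g{d''}=-2$. In the second, $x=(\frac23,\frac16,\frac16)$ and $g=\frac12Pe_1$, so $\ip g{d'}=\frac16$ and $\ip g{d''}=\frac13$.

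By symmetry, the sums $\sum g\,d'^\top$ and $\sum g\,d''^\top$ are multiples of the identity on $V$. Their traces are $-6+6$ and $-12+12$, so the JFB update vanishes. By Lemma~\ref{lem:trap}, training from any nearby start with small steps gets $6$ of the $42$ examples wrong forever.

\subsection{Shortest path prediction}

Let $\cC$ be the polytope of unit flows from the top-left to the bottom-right corner of the $k\times k$ grid, with edges directed right and down. Its vertices are the monotone paths.

\def\LemGrid{For $k\ge3$, the grid path polytope is irreducible, is not a simplex, and has an acute dihedral angle.}
\begin{lemma}
\label{lem:grid}
\LemGrid
\end{lemma}

Both conclusions of Theorem~\ref{thm:worst} therefore apply, as does Corollary~\ref{cor:depth}. On every grid with $k\ge3$ there is a data set of true shortest paths, with linearly independent contexts, from which {\tt DYS-Net} with a linear cost model and small steps learns to predict the longest path on $99\%$ of the data.

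\section{Conclusions}
\label{sec:conclusion}

For linear cost models on irreducible polytopes, whether a backward pass always learns is decided by the signs of its updates, provided they do not vanish. Closeness to the true gradient plays no role. For JFB the signs are set by the dihedral angles of the feasible set, and they are wrong for grid shortest paths.

Our negative results concern adversarial data, so they do not contradict the good empirical performance of {\tt DYS-Net}. They show that any general proof of its success must restrict the data or the training procedure. We have not analyzed stochastic or adaptive optimizers, trained hidden layers, or truncated forward passes. It also remains open whether JFB learns grid shortest paths from Gaussian contexts.

\appendix

\section{Proofs}
\label{app:proofs}

Each result of the main text is repeated before its proof. We begin with notation and four auxiliary lemmas.

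\paragraph{Scores}
Let $x^0$ be the minimum norm solution of $Ax=b$. For $u\in V$, let $\pi(u)$ be the projection of $x^0+u$ onto $\cC$. Put $U\triangleq-P\Theta/\gamma$, and call $Ud$ the {\em score} of the context $d$. Then $x_\Theta(d)=\pi(Ud)$, and the decision maximizes $\ip{Ud}{x}$ over $\cC$. For examples $(d_j,y_j)$ with weights $m_j>0$, training becomes
\begin{equation}
U_{t+1}=U_t+\eta\,G(U_t),\qquad G(U)\triangleq\sum_jm_j\,g(\pi(Ud_j),y_j)\,d_j^\top .
\label{eq:U}
\end{equation}
We do not normalize the weights, and we absorb $1/\gamma$ into $\eta$. Both conventions only rescale the step size. Matrices carry the Frobenius norm. Note that $g$ is bounded.

\paragraph{Regions}
Let $N(F)\subseteq V$ be the outward normal cone of the face $F$, let $N(x)\triangleq N(F(x))$, and let $\ri$ denote relative interior. The {\em regions}
\[
\cR_F\triangleq(\ri F-x^0)+\ri N(F)
\]
are disjoint open subsets of $V$. Their union omits only a subset of finitely many affine hyperplanes. If $u$ and $u+e$ lie in $\cR_F$ and $\nu\in N(F)$, then $u+e+\nu\in\cR_F$ and
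\begin{equation}
\pi(u+e+\nu)=\pi(u)+Q_Fe,\qquad g(\pi(u+e+\nu),y)=g(\pi(u),y)-Q_Fe .
\label{eq:local}
\end{equation}
The second identity holds because $J_F$ is the identity on $V_F$.

\paragraph{Blocks}
The {\em blocks} of $\cC$ are the classes of the finest partition of the facets for which the spans of the normals form a direct sum. Equivalently, they are the components of the matroid of facet normals. The polytope is affinely a product with one factor for each block, so an irreducible polytope has one block. Since eigenspaces form a direct sum, a linear map having every facet normal as an eigenvector acts as a scalar on the span of each block.

We say that (C1) is {\em violated at the facet $F$} if $\ip{n_F}{g(x,y)}>0$ for some $x\in\cC$ and some vertex $y\in F$. We say that (C2) is {\em violated at $F$} if $\ip{n_F}{g(x,y)}<0$ for some $x\in F$ and some vertex $y$. Each condition is violated if and only if it is violated at some facet. Indeed, by continuity it suffices to test the conditions for $x$ in the relative interior of its face. There, (C1) says that $-g$ lies in the tangent cone at $y$, and (C2) says that $g$ lies in the tangent cone at $x$. Tangent cones are cut out by facets.

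\subsection{Auxiliary lemmas}

\begin{lemma}
\label{lem:perceptron}
Suppose that (C2) holds and that some $U^\star$ satisfies $\ip{U^\star d_j}{g(x,y_j)}\ge\|y_j-x\|$ for all $j$ and all $x\in\cC$. Then the backward pass learns the data set.
\end{lemma}

\begin{proof}
Put $a_t\triangleq\sum_jm_j\|y_j-\pi(U_td_j)\|$. By assumption, $\ip{U^\star}{G(U_t)}\ge a_t$. If $x=\pi(u)$, then $u-(x-x^0)\in N(x)$, so (C2) gives $\ip u{g(x,y)}\le\ip{x-x^0}{g(x,y)}$. Moreover $\|g(x,y)\|$ is at most a constant times $\|y-x\|$, and $a_t$ is bounded. Hence there is a constant $K$ with
\[
\ip{U_t}{G(U_t)}\le Ka_t\qquad\text{and}\qquad\|G(U_t)\|^2\le Ka_t .
\]
For $\kappa>0$ it follows that
\[
\|U_{t+1}-\kappa U^\star\|^2\le\|U_t-\kappa U^\star\|^2-\eta(2\kappa-2K-\eta K)\,a_t .
\]
Taking $\kappa$ large shows that $\sum_ta_t<\infty$, so the loss tends to zero.
\end{proof}

Call $\bar U$ a {\em trap of radius $\delta>0$} if there are faces $F_j$ such that, for all $j$,
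\[
G(\bar U)d_j\in N(F_j)\qquad\text{and}\qquad(\bar U+E)d_j\in\cR_{F_j}\ \text{ whenever }\|E\|\le\delta .
\]
Here and below, weight matrices have their columns in $V$.

\begin{lemma}
\label{lem:trap}
Let $\bar U$ be a trap of radius $\delta$, let $\|U_0-\bar U\|\le\delta$, and let $\eta\sum_jm_j\|d_j\|^2\le1$. Then $U_t=\bar U+t\eta\,G(\bar U)+E_t$, where $\|E_t\|\le\delta$ and $E_t$ converges. Moreover $\pi(U_td_j)\to\pi(\bar Ud_j)$ for every $j$.
\end{lemma}

\begin{proof}
The operator $\mathcal HE\triangleq\sum_jm_jQ_{F_j}Ed_jd_j^\top$ is self-adjoint and positive semidefinite, with operator norm at most $1/\eta$. By \eqref{eq:local},
\[
G(\bar U+\tau G(\bar U)+E)=G(\bar U)-\mathcal HE\qquad\text{for }\tau\ge0\text{ and }\|E\|\le\delta .
\]
By induction, $E_{t+1}=(I-\eta\mathcal H)E_t$ and $\|E_t\|\le\delta$. So $E_t$ converges to an element of the kernel of $\mathcal H$. Thus $Q_{F_j}E_td_j\to0$ for every $j$, and \eqref{eq:local} gives the last claim.
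\end{proof}

\begin{lemma}
\label{lem:span}
Regard the matrices below as linear maps of $V$.
\begin{enumerate}
\item[(a)] Suppose that (C1) is violated at a facet in every block. Then there are finitely many points $x_j\in\cC$, vertices $y_j$ and vectors $\nu_j\in\ri N(y_j)$ such that every linear map of $V$ is a nonnegative combination of the $g(x_j,y_j)\nu_j^\top$.
\item[(b)] Suppose that (C2) is violated at a facet in every block. Then there are finitely many points $x_j\in\cC$, vertices $y_j$ and vectors $\nu_j\in N(x_j)$ such that $\sum_jg(x_j,y_j)\nu_j^\top=I$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) It suffices to show that the convex cone generated by all such matrices is the whole space. Otherwise there is a linear map $B\neq0$ of $V$ with
\begin{equation}
\ip{g(x,y)}{B\nu}\ge0\qquad\text{for all }x\in\cC,\text{ all vertices }y,\text{ and all }\nu\in N(y).
\label{eq:sepA}
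\end{equation}
For $x\in\ri\cC$ we have $g(x,y)=y-x$, so \eqref{eq:sepA} shows that $B$ maps $N(y)$ into itself. For a facet $F$, the intersection of the cones $N(y)$ over the vertices $y\in F$ is the ray through $-n_F$. Hence $Bn_F=c_Fn_F$ with $c_F\ge0$, and $c_F$ is constant on each block.

If (C1) is violated at $F$, then \eqref{eq:sepA} with $\nu=-n_F$ forces $c_F=0$. This happens in every block, so $B=0$, a contradiction.

(b) Suppose that $I$ is not in the convex cone generated by these matrices. Then there is a linear map $B\neq0$ with $\tr B\le0$ and
\begin{equation}
\ip{g(x,y)}{B\nu}\ge0\qquad\text{for all }x\in\cC,\text{ all vertices }y,\text{ and all }\nu\in N(x).
\label{eq:sepB}
\end{equation}
Let $F$ be a facet, $x\in\ri F$ and $\nu=-n_F$. As $y$ ranges over the vertices of $F$, the vectors $g(x,y)=y-x$ positively span $V_F$. So \eqref{eq:sepB} gives $Bn_F\perp V_F$, that is, $Bn_F=c_Fn_F$. Again $c_F$ is constant on each block.

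If (C2) is violated at $F$, then \eqref{eq:sepB} with $\nu=-n_F$ forces $c_F\ge0$. So $B$ is nonzero and diagonalizable with nonnegative eigenvalues, contradicting $\tr B\le0$. Hence $I$ is a nonnegative combination, and its coefficients can be absorbed into the $\nu_j$.
\end{proof}

\paragraph{The Data Set}
Assume the hypothesis of case (a) or case (b) of Lemma~\ref{lem:span}. We build a data set with two parameters: a number $\Lambda\ge1$ and a large weight $m_0$. The word ``bounded'' and the notation $O(\cdot)$ refer to bounds independent of $\Lambda$ and $m_0$.

Contexts have two parts, $d=(d',d'')$ with $d'\in\R^r$, and we split $U=[U',U'']$ accordingly. Fix points $\bar y_1,\dots,\bar y_r\in\ri\cC$ such that the vectors $\bar y_i-x^0$ form a basis of $V$. Let $W$ be the matrix with these columns, and put $\bar U\triangleq[W,0]$. Write $\bar y_i=\sum_yp_{iy}\,y$ as a convex combination of all the vertices, with every $p_{iy}>0$. Fix also a vector $\xi_y\in\ri N(y)$ for each vertex $y$.

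Choose a closed ball $\mathcal B\subset V$, with centre $u_0$, such that all $u\in\mathcal B$ have the same unique maximizer $v_0$ and the same unique minimizer $y_0$ over $\cC$. Choose it also to miss those hyperplanes bounding the regions that pass through the origin. For large $m_0$, the ball $\mathcal B/m_0$ misses the other bounding hyperplanes too, so it lies in a single region.

We specify $d_j'$ by prescribing the score $u_j=Wd_j'=\bar Ud_j$, and we write $g_j\triangleq g(\pi(u_j),y_j)$. There are three kinds of examples.
\begin{itemize}
\item The {\em target} has score $u_0/m_0$, label $y_0$ and weight $m_0$. We write $d_0$ for its context and $g_0\triangleq g(\pi(u_0/m_0),y_0)$.
\item There is an {\em anchor} for each $i\le r$ and each vertex $y$. It has $d'=e_i$, label $y$ and weight $m_{iy}=\Lambda p_{iy}+q_{iy}$, with $q_{iy}\ge0$ chosen below. Its direction at $\bar U$ is $y-\bar y_i$.
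\item There is a {\em corrector} for each triple $(x_j,y_j,\nu_j)$ of Lemma~\ref{lem:span}. It has label $y_j$ and a fixed score $u_j\in\cR_{F(x_j)}$ with $\pi(u_j)=x_j$.
\end{itemize}
The remaining choices are made in three steps.

{\em Step 1: corrector weights.} In case (b), give each corrector weight $1$. In case (a), choose weights $m_j\ge0$ with
\begin{equation}
\sum_{\text{correctors}}m_jg_j\nu_j^\top=g_0u_0^\top-\sum_{i,y}(y-\bar y_i)\xi_y^\top ,
\label{eq:cancel}
\end{equation}
and discard correctors of weight zero. The right side is bounded, so the weights can be taken bounded.

{\em Step 2: anchor weights.} The target and the correctors make a bounded contribution to the first part of $G(\bar U)$. The anchors contribute $\sum_yq_{iy}(y-\bar y_i)$ to its $i$-th column, since the terms in $\Lambda$ cancel. The vectors $y-\bar y_i$ positively span $V$. So we can choose bounded $q_{iy}\ge0$ for which the first part of $G(\bar U)$ is zero.

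{\em Step 3: second parts of the contexts.} In case (a), let $d''$ be $\nu_j$ for a corrector, $\xi_y/m_{iy}$ for an anchor, and $-u_0/m_0$ for the target.

In case (b), number all the examples consecutively, say there are $s$ of them, and put $\nu_j=0$ for the anchors and the target. Let $\Pi$ be the orthogonal projector onto $\{c\in\R^s:\sum_jc_jm_jg_j=0\}$. Set
\[
d_j''\triangleq(\nu_j,\ \sigma\Pi e_j)\in V\times\R^s,\qquad\sigma\triangleq1/\max_jm_j .
\]

\begin{lemma}
\label{lem:data}
There is a $\delta>0$ such that the following hold for all $\Lambda\ge1$ and all large $m_0$.
\begin{enumerate}
\item The data set is realizable, with a true score on the target that is a positive multiple of $-u_0$. In case (a), $G(\bar U)=0$. In case (b), the data set is independent.
\item The quantity $m_j\|d_j''\|$ is bounded for every example, and $m_j\|d_j'\|$ is bounded for every example other than an anchor.
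\item $\bar U$ is a trap of radius $\delta$ with positive loss. Moreover $G(\bar U)d_0=0$, and $(\bar U+E)d_0\in\mathcal B/m_0$ whenever $\|E\|\le\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
In case (a), each $d''$ lies in the interior of the normal cone of its label, so $U^\star=[0,I]$ realizes the data. Step 2 and \eqref{eq:cancel} give $G(\bar U)=0$.

In case (b), we have $\sum_jm_jg_j\nu_j^\top=I$ and $\sum_jm_jg_j(\Pi e_j)^\top=0$. Hence $G(\bar U)=[0,I,0]$, and $G(\bar U)d_j=\nu_j$ lies in the required normal cone. Suppose that $\sum_jc_jd_j''=0$. Then $\Pi c=0$, so $c_j=m_j\ip{g_j}v$ for some $v\in V$. It follows that
\[
0=\sum_jc_j\nu_j=\Big(\sum_jm_j\nu_jg_j^\top\Big)v=v,
\]
and so $c=0$. The contexts are therefore independent. We may choose $U^\star$ with $U^\star d_0=-u_0$, and with $U^\star d_j=\xi_{y_j}$ for the other examples.

The second claim is immediate from the three steps. For the third, the anchors and correctors have bounded contexts, and their scores under $\bar U$ are fixed points of open regions. For the target, $m_0d_0$ is bounded and $m_0(\bar U+E)d_0=u_0+E\,m_0d_0$. So a single $\delta$ serves for all $\Lambda$ and $m_0$. The loss at $\bar U$ is positive because the outputs $\bar y_i$ of the anchors are not vertices.
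\end{proof}

\subsection{The criterion}

\noindent{\bf Theorem~\ref{thm:criterion}.} {\itshape\ThmCriterion}

\begin{proof}
Assume (C1)--(C3). There is a $c>0$ with $\|J_F(y-x)\|\ge c\|y-x\|$ for every face $F$, every $x\in F$ and every vertex $y$. Indeed, $J_F(y-x)=y-x$ if $y\in F$, and otherwise the bound follows from (C3) and the compactness of $F$.

Let $U^\star$ realize the data, so that $U^\star d_j$ is interior to $N(y_j)$. By (C1), $-g(x,y_j)$ lies in the tangent cone at $y_j$. Hence $\ip{U^\star d_j}{g(x,y_j)}\ge c'\|g(x,y_j)\|$ for some $c'>0$. Lemma~\ref{lem:perceptron} now applies to a multiple of $U^\star$.

Conversely, let $\cC$ be irreducible, so that it has one block. If (C1) or (C2) is violated, Lemma~\ref{lem:data} gives a realizable data set that has a trap with positive loss. It is independent in the case of (C2). By Lemma~\ref{lem:trap}, the pass fails on it.

Finally, suppose that (C3) is violated, so $J_F(y-x)=0$ for some $x\in F$ with $x\neq y$. Take the single example $(d,y)$ with $d=1$. Start from any score in $\cR_F$, and let $\eta<1$. When the output is $x'\in\ri F$, the direction is
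\[
J_F(y-x)+J_F(x-x')=x-x'.
\]
The next score is thus again in $\cR_F$, with output $x'+\eta(x-x')\in\ri F$. The outputs converge to $x\neq y$.
\end{proof}

\subsection{Jacobian-free backpropagation}

Let $F$ be a facet, and let $i$ be a coordinate that vanishes on $F$. Then $Pe_i$ is a positive multiple of $n_F$, namely $Pe_i=(n_F)_i\,n_F$. So for JFB,
\begin{equation}
J_F=I-\beta_F\,n_Fn_F^\top,\qquad\beta_F\triangleq\|(I-D_F)n_F\|^2\in(0,1).
\label{eq:facet}
\end{equation}
To see that $\beta_F<1$, note that $\cC$ is bounded, so every nonzero vector of $V$ has both a positive and a negative coordinate. The coordinates of $n_F$ removed by $D_F$ are all positive.

\medskip
\noindent{\bf Lemma~\ref{lem:angles}.} {\itshape\LemAngles}

\begin{proof}
Let the facets $F$ and $F'$ meet in a ridge, and choose a vertex $y\in F\setminus F'$. We show that the violation occurs at $F$.

Suppose that $\ip{n_F}{n_{F'}}<0$. For $x\in\ri F'$, \eqref{eq:facet} gives
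\begin{equation}
\ip{n_F}{g(x,y)}=\ip{n_F}{y-x}-\beta_{F'}\ip{n_F}{n_{F'}}\ip{n_{F'}}{y-x}.
\label{eq:acute}
\end{equation}
The factor $\ip{n_{F'}}{y-x}$ is a positive constant on $F'$. The term $\ip{n_F}{y-x}$ tends to zero as $x$ approaches the ridge. So \eqref{eq:acute} is positive for some $x$.

Suppose that $\ip{n_F}{n_{F'}}>0$, and take $x\in\ri(F\cap F')$. Whenever $x_i=0$ we have $-Pe_i\in N(x)$. So $Pe_i$ is a nonnegative combination of $n_F$ and $n_{F'}$, and $\ip{n_F}{Pe_i}\ge0$. By \eqref{eq:jfb},
\[
\ip{n_F}{g(x,y)}=-\sum_{i:\,x_i=0}y_i\ip{n_F}{Pe_i}<0 .
\]
The inequality is strict because a coordinate that defines $F'$ contributes a positive term to the sum.
\end{proof}

\noindent{\bf Theorem~\ref{thm:worst}.} {\itshape\ThmWorst}

\begin{proof}
By Theorem~\ref{thm:coxeter} and irreducibility, either $\cC$ has an obtuse angle or it is a simplex, in which case it has an acute angle. By Lemma~\ref{lem:angles}, an acute angle puts us in case (a) of Lemma~\ref{lem:span}, and an obtuse angle in case (b). Take the corresponding data set and the radius $\delta$ of Lemma~\ref{lem:data}.

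The main claim is the following. If $\Lambda$ is large and $h\triangleq\eta\Lambda$ is small, then every trajectory with $\|U_0\|\le\delta/4$ comes within distance $\delta$ of $\bar U$.

{\em The fast and slow parts.} Consider a step at which $\|U''\|\le\delta$. By the second part of Lemma~\ref{lem:data}, the step changes $U''$ by $O(h/\Lambda)$. Let $\theta$ be the $i$-th column of $U'$, and put $x\triangleq\pi(\theta)$. The anchor $(i,y)$ has $\|d''\|=O(1/\Lambda)$. Since $\pi$ is nonexpansive, its output lies within distance $\omega$ of $x$, where $\omega=O(1/\Lambda)$. Let $D^y$ be the mask of that output. The other examples and the weights $q_{iy}$ make a bounded contribution to the $i$-th column of $G(U)$. So the step changes $\theta$ by
\begin{equation}
h\Big(\sum_yp_{iy}\,PD^y(y-x)+O(1/\Lambda)\Big).
\label{eq:fast}
\end{equation}

{\em A potential for the fast part.} Write $\bar y=\bar y_i$, and consider the Fenchel-Young loss
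\[
\Phi_i(\theta)\triangleq\tfrac12\|x^0+\theta-\bar y\|^2-\tfrac12\operatorname{dist}(x^0+\theta,\cC)^2\ge0 .
\]
Its gradient is $\pi(\theta)-\bar y$, which is $1$-Lipschitz. Take $\Lambda$ so large that $\omega$ is smaller than every coordinate of every $\bar y_i$. Since $\bar y-x\in V$,
\[
\Big\langle\bar y-x,\ \sum_yp_{iy}PD^y(y-x)\Big\rangle
=\sum_{l=1}^n(\bar y_l-x_l)\sum_yp_{iy}D^y_{ll}\,(y_l-x_l).
\]
If $x_l>\omega$, all the masks equal $1$ in position $l$, and the $l$-th term is $(\bar y_l-x_l)^2$. This covers every $l$ with $x_l>\bar y_l$. If $x_l\le\omega$, then $\bar y_l-x_l>0$ and $y_l-x_l\ge-\omega$, so the $l$-th term is at least $-\omega\bar y_l$.

The whole sum is therefore at least $\|\Relu(x-\bar y)\|^2-O(1/\Lambda)$. Every nonzero $v\in V$ has a positive coordinate, so by compactness $\|\Relu(v)\|^2\ge c\|v\|^2$ on $V$ for some $c>0$.

Let $\theta_1,\dots,\theta_r$ be the columns of $U'$, and put $\Psi\triangleq\sum_i\Phi_i(\theta_i)$. By \eqref{eq:fast} and the smoothness of the $\Phi_i$, the step decreases $\Psi$ by at least
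\begin{equation}
h\Big(c\sum_i\|\pi(\theta_i)-\bar y_i\|^2-O(1/\Lambda)-O(h)\Big).
\label{eq:decrease}
\end{equation}

{\em Reaching the trap.} Let $\rho>0$ be the least distance from a point $\bar y_i$ to the relative boundary of $\cC$. For each $i$, either $\pi(\theta_i)$ lies on that boundary or $\pi(\theta_i)=x^0+\theta_i$. Hence the sum in \eqref{eq:decrease} is at least $\zeta\triangleq\min\{\rho,\delta/2\}^2$ whenever $\|U'-W\|>\delta/2$.

For large $\Lambda$ and small $h$, each step taken while $\|U''\|\le\delta$ and $\|U'-W\|>\delta/2$ thus decreases $\Psi$ by at least $hc\zeta/2$. Since $\Psi\ge0$ and its initial value is bounded, this phase lasts $O(1/h)$ steps. During the phase $U''$ moves by $O(1/\Lambda)$, which is at most $\delta/4$ for large $\Lambda$. So the phase ends with $\|U''\|\le\delta/2$ and $\|U'-W\|\le\delta/2$. This proves the claim.

{\em Conclusion.} Fix such a $\Lambda$. The examples other than the target have total weight $r\Lambda+O(1)$, so we can choose $m_0$ to give the target probability at least $1-\varepsilon$. Then take $\eta$ small enough for the claim and for Lemma~\ref{lem:trap}.

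Once the trajectory is within distance $\delta$ of $\bar U$, Lemmas~\ref{lem:trap} and~\ref{lem:data} show that the loss tends to a positive limit and that the score of the target stays in $\mathcal B/m_0$. The decision on the target is then $v_0$. Its true score is a positive multiple of $-u_0$, so $v_0$ is the unique maximizer of its true cost. In case (a) we have $G(\bar U)=0$, so $U_t$ converges. Then $\Theta_t$ converges too, because $(I-P)\Theta_t$ is constant.

It remains to enlarge the ball of initial weights. Multiply all contexts by $\lambda>0$. If $U_t$ is a trajectory for the new contexts with step size $\eta$, then $\lambda U_t$ is a trajectory for the old contexts with step size $\lambda^2\eta$, and the scores agree. Since $\|U_0\|\le\|\Theta_0\|/\gamma$, the choice $\lambda=\gamma\delta/(4R)$ completes the proof.
\end{proof}

\noindent{\bf Theorem~\ref{thm:classify}.} {\itshape\ThmClassify}

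\begin{proof}
By irredundancy, every coordinate that vanishes at $x$ vanishes on exactly one facet, and that facet contains $x$. So \eqref{eq:jfb} becomes
\begin{equation}
g(x,y)=(y-x)-\sum_{\text{facets }F\ni x}\beta_F\ip{n_F}{y-x}\,n_F .
\label{eq:irred}
\end{equation}
Each coefficient $\ip{n_F}{y-x}$ here is nonnegative, and it vanishes if $y\in F$. Put $\beta\triangleq\max_F\beta_F<1$.

{\em Sufficiency.} Suppose that no angle is obtuse. By Theorem~\ref{thm:coxeter}, $\cC$ is an orthogonal product of simplices, and so $\ip{n_F}{n_{F'}}\le0$ for all distinct facets. For $F\ni x$, \eqref{eq:irred} then gives
\[
\ip{n_F}{g(x,y)}\ge(1-\beta_F)\ip{n_F}{y-x}\ge0 .
\]
Thus (C2) holds.

A vertex $y$ misses exactly one facet from each factor. The normals of these facets are mutually orthogonal, and $y$ maximizes each of them over $\cC$. It is the unique maximizer of their sum $\psi_y$. Only these facets contribute to \eqref{eq:irred}, so for some $c>0$,
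\[
\ip{\psi_y}{g(x,y)}\ge(1-\beta)\ip{\psi_y}{y-x}\ge c\|y-x\|\qquad\text{for all }x\in\cC .
\]
For an independent data set, we can solve $U^\star d_j=\psi_{y_j}/c$ and apply Lemma~\ref{lem:perceptron}.

Now let $\cC$ be a box, and let $U^\star$ realize the data. Use an orthonormal basis of $V$ along the edges of the box. By \eqref{eq:irred}, $g(x,y_j)$ is obtained by multiplying each coordinate of $y_j-x$ by a number in $[1-\beta,1]$. Each nonzero coordinate of $y_j-x$ has the sign of the corresponding coordinate of $U^\star d_j$, and no coordinate of $U^\star d_j$ is zero. So Lemma~\ref{lem:perceptron} applies to a multiple of $U^\star$.

{\em Necessity.} A polytope that is not a box has an acute or an obtuse angle. It thus suffices to show that an acute angle causes failure on a realizable data set, and an obtuse angle on an independent one.

Join two facets when their normals are not orthogonal. The components of this graph split $V$ into orthogonal subspaces and $\cC$ into an orthogonal product. Both $\pi$ and \eqref{eq:irred} act separately on the factors, so training splits too, and the loss is the sum of the losses of the factors. Let $\cC'$ be the factor that contains the given angle. We check that the hypothesis of Lemma~\ref{lem:span} holds on $\cC'$, in case (a) for an acute angle and in case (b) for an obtuse one.

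If $\cC'$ has one block, this follows from the proof of Lemma~\ref{lem:angles}. Otherwise let $\mathcal K$ be any of its blocks. By connectivity, some facet $F'\notin\mathcal K$ of $\cC'$ has a normal that is not orthogonal to all the normals of $\mathcal K$. The normals of $\mathcal K$ have a linear dependence with all coefficients positive, because the corresponding affine factor is bounded. So $\ip{n_F}{n_{F'}}$ takes both signs as $F$ ranges over $\mathcal K$. Facets in different blocks meet in a ridge. By the proof of Lemma~\ref{lem:angles}, each of (C1) and (C2) is violated at a facet in $\mathcal K$.

Lemmas~\ref{lem:trap}--\ref{lem:data} use only the geometry of the polytope, so they give a data set for $\cC'$ on which JFB fails. Its contexts are nonzero. We complete its labels in the other factors using a generic linear cost model. The result is realizable, it is independent in case (b), and JFB fails on it.
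\end{proof}

\subsection{Deeper backward passes and the grid}

\noindent{\bf Corollary~\ref{cor:depth}.} {\itshape\CorDepth}

\begin{proof}
The exact gradient has $J_F=0$ at each vertex, which violates (C3). For depth $\ell$, we show that every facet $F$ has $J_F=I-\beta n_Fn_F^\top$ for some $\beta>0$. Then \eqref{eq:acute} gives a violation of (C1), and Theorem~\ref{thm:criterion} applies.

Drop the subscript $F$, and put $p\triangleq Dn$, $q\triangleq(I-D)n$ and $a\triangleq\|p\|^2\in(0,1)$. By \eqref{eq:facet}, $Pp=an$ and $Pq=(1-a)n$. Hence
\[
M^\top p=\mu a\,p-a\,q,\qquad M^\top q=\mu(1-a)\,p+a\,q .
\]
On the span of $p$ and $q$, the map $M^\top$ thus has trace $(1+\mu)a$ and determinant $\mu a$. Let $\lambda_1,\lambda_2$ be its eigenvalues there. We have $0\le\mu<1$, and $\|Mv\|^2\le\|(I-D)v\|^2+\|Dv\|^2=\|v\|^2$. So $|\lambda_1|,|\lambda_2|\le1$ and $|\lambda_1\lambda_2|\le\mu$.

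Define $\rho_\ell$ by $P\sum_{i<\ell}(M^\top)^ip=\rho_\ell\,n$. The vector $v\triangleq n-q/(1-a)$ satisfies $(I-M^\top)v=p$ and $Pv=0$. Therefore $\rho_\ell\,n=-P(M^\top)^\ell v$. By the Cayley-Hamilton theorem, $\rho_\ell$ obeys the linear recurrence with characteristic roots $\lambda_1,\lambda_2$. Since $\rho_0=0$ and $\rho_1=a$,
\[
\rho_\ell=a\sum_{i+j=\ell-1}\lambda_1^i\lambda_2^j .
\]
For $i\ge j$, the inequality $(1-|\lambda_1|^{i-j})(1-|\lambda_2|^{i-j})\ge0$ gives
\[
|\lambda_1^i\lambda_2^j|+|\lambda_1^j\lambda_2^i|\le|\lambda_1\lambda_2|^j+|\lambda_1\lambda_2|^i\le\mu^j+\mu^i .
\]
Pairing the terms of the sum yields $\rho_\ell\le a\sum_{i<\ell}\mu^i$. So $J_F$ multiplies $n_F$ by a number at most $a<1$. As $J_F$ is the identity on $V_F$, it has the required form.
\end{proof}

\noindent{\bf Lemma~\ref{lem:grid}.} {\itshape\LemGrid}

\begin{proof}
Consider the path along the top row and down the right column. Any other path leaves the top row once and joins the right column once, so the union of the two contains no third path. The boundary path is therefore adjacent in $\cC$ to every other vertex. A product of two polytopes of positive dimension has no such vertex, so $\cC$ is irreducible.

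There are two ways to reach the grid point $(2,2)$ and at least two ways to continue from it. This gives four distinct paths with $y_1+y_2=y_3+y_4$, so $\cC$ is not a simplex.

Let $f$ be the top-right cell of the grid and $f'$ its left neighbour. Let $j$ be the top edge of $f$, and let $i$ be the edge between $f'$ and $f$. Delete $i$, or $j$, or both, together with any edges that then lie on no path. What remains is a connected plane graph with, respectively, one, one or two fewer bounded faces. The dimension of its flow polytope is its number of bounded faces. So $x_i=0$ and $x_j=0$ define facets that meet in a ridge.

Let the columns of $Z$ be the clockwise unit circulations around the cells. They form a basis of $V$, so $P=Z\Gamma Z^\top$ with $\Gamma\triangleq(Z^\top Z)^{-1}$. The matrix $Z^\top Z$ is the Dirichlet Laplacian on the array of cells. Row $j$ of $Z$ is $e_f^\top$, and row $i$ is $(e_{f'}-e_f)^\top$. Hence
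\[
\ip{Pe_i}{Pe_j}=\Gamma_{f'f}-\Gamma_{ff}.
\]
The ratio $\Gamma_{f'f}/\Gamma_{ff}$ is the probability that a simple random walk started at $f'$ visits $f$ before leaving the array, and this is less than one. The inner product is therefore negative, and the angle is acute.
\end{proof}

\end{document}
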